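# Privacy-Preserving Newton Steps with a Hidden Hessian: The Price of Symmetric Noise Is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private second-order methods for federated learning add Gaussian noise to the local gradient and the local Hessian. When the per-sample Hessians may have full rank $d$, protecting the noisy Hessian requires noise $\sqrt d$ times larger than its spectral-norm sensitivity. A worker, however, transmits only Newton steps. We ask how much Hessian noise such a step needs for Gaussian differential privacy. With the customary symmetric noise, the necessary and sufficient factor is of order $d^{1/4}$. With non-symmetric i.i.d. noise, the dimension factor disappears. Both guarantees hold without assumptions on rank, definiteness or conditioning. The lower bound holds for well-conditioned positive definite Hessians and any amount of gradient noise.

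**Keywords:** federated learning; Gaussian differential privacy; Newton's method; random matrices

**MSC:** 68P27; 60B20

## 1. Introduction

Federated learning trains a model on data that stay with their owners, and second-order updates reduce the number of communication rounds it needs. In LocalNewton [1], the workers take Newton steps on their own losses and occasionally average their models. Cao, Guo and Zhang [2] proposed a private version, *GDP-LocalNewton*. It adds a Gaussian vector to each gradient and a symmetric Gaussian matrix to each Hessian, and measures privacy by Gaussian differential privacy (GDP) [3].

The difficulty lies in the Hessian noise. Smoothness bounds a record's Hessian in spectral norm, whereas the Gaussian mechanism pays for the Frobenius norm, which can be $\sqrt d$ times larger. Avella-Medina et al. [4], whose matrix mechanism is used in [2], therefore assume rank-one Hessians. Sufficient statistics perturbation for least squares [5] has the same structure. Cortild and Cartis [6] perturb the objective by a Wishart quadratic form whose scale grows with the rank. Ganesh et al. [7] point out the dimension cost of noising a full-rank Hessian and avoid the operation. They either solve the Newton subproblem by private gradient descent, or impose an eigenvalue floor and perturb the direction.

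In *GDP-LocalNewton* the noisy Hessian never leaves the worker. An eavesdropper learns at most the solution of one linear system per iteration. This suggests a question that, to our knowledge, has not been studied: *how much Hessian noise is needed to protect that solution alone?*

The answer depends on whether the noise is symmetric. For symmetric noise, hiding the Hessian lowers the factor from $\sqrt d$ to $d^{1/4}$, and no further. Drawing the two triangles of the noise matrix independently lowers it to a constant. Losses of any rank can then be handled at the noise level previously justified for rank one, up to that constant.

The proofs start from a Jacobian formula for the output density, as in objective perturbation [8] and the Kac–Rice method [9,10]. We reduce privacy to a curvature bound for the logarithm of an expected squared determinant, and prove this bound uniformly over all matrices. The exponent $1/4$ comes from the cusp at which a gap in the spectrum of the noisy Hessian closes, a singularity studied in [11,12].

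## 2. The Noisy Newton Step

This section sets up the problem, recalls GDP, describes the algorithm and states the results.

### 2.1. Problem Formulation

#### 2.1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Phi,\varphi$ for the standard normal distribution function and density. A scalar added to a matrix stands for that multiple of $I$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use three Gaussian matrices:

- $G$ has $d^2$ independent $N(0,1)$ entries.
- $U$ is symmetric with independent $N(0,1)$ entries on and above the diagonal. This is the noise of [2,4].
- $W$ is like $U$ but has diagonal variance $2$. This is the Gaussian orthogonal ensemble.

#### 2.1.2. Fundamental Problem

Each of $K$ workers holds $s$ losses on $\mathbb R^d$, with $d\ge3$, and $f^k$ is the average loss of worker $k$. Neighboring datasets differ in one loss. For a matrix $H$, a vector $g$ and noise levels $\sigma,\tau>0$, the *noisy Newton step* is

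$$\hat p(H,g)=(H+\sigma E)^{-1}(g+\tau Z).\tag{1}$$

Here $E$ is one of the three matrices above, and $Z\sim N(0,I)$ is independent of $E$.

### 2.2. Gaussian Differential Privacy

**Definition 1.** Two laws $\mathsf P,\mathsf P'$ are *$\mu$-close* if every test $0\le\chi\le1$ satisfies $\mathsf P'\chi\le\Phi(\Phi^{-1}(\mathsf P\chi)+\mu)$, and likewise with the laws exchanged. An algorithm is *$\mu$-GDP* if its output laws on neighboring datasets are $\mu$-close.

Closeness parameters add along a chain of laws. Two $\mu$-close laws have total variation distance at most $2\Phi(\mu/2)-1$. An adaptive composition of $T$ mechanisms, each $(\mu/\sqrt T)$-GDP, is $\mu$-GDP [3].

**Definition 2.** A function $F:\mathbb R\to(0,\infty)$ has *defect at most $a$* if $\log F(\theta)+a\theta^2/2$ is convex.

Defects add under products. By Hölder's inequality, a finite integral of functions of defect at most $a$, against a positive measure, has defect at most $a$.

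**Lemma 1.** *Let $\rho_\theta$, $\theta\in\mathbb R$, be probability densities such that $\theta\mapsto\rho_\theta(p)$ has defect at most $\nu^2$ for almost every $p$. Then $\rho_0$ and $\rho_1$ are $\frac32\nu$-close. Their Rényi divergence of order $\alpha>1$ is at most $\alpha\nu^2/2$.*

**Proof.** See Appendix B.1. □

### 2.3. Algorithm

**Algorithm 1** (local Newton iteration with a hidden Hessian). All workers start at a public point $w_0$. For $t=0,\dots,T-1$:

1. If $t$ is a communication time, replace every $w_t^k$ by $\frac1K\sum_l w_t^l$.
2. Worker $k$ computes $\hat p_t^k=\hat p(\nabla^2f^k(w_t^k),\nabla f^k(w_t^k))$ with fresh noise, and discards the noisy Hessian and gradient.
3. Worker $k$ sets $w_{t+1}^k=w_t^k-\alpha_t^k\hat p_t^k$.

**Remark 1.** The step size may depend on the data only through the steps computed so far. With $E=U$, this is the iteration of [2] apart from its line search, which reads the raw losses. Clipping $\hat p$ is post-processing and is covered by our guarantees. Truncating the eigenvalues of the noisy Hessian, an option mentioned in [2], is not covered.

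### 2.4. Theoretical Results

#### 2.4.1. Assumption on the Loss Functions

**Assumption 1.** Every admissible loss $f$ is twice differentiable, with $\|\nabla f\|\le\Gamma$ and $\|\nabla^2f\|\le B$.

A data-independent regularizer may be added to $f^k$, since it cancels between neighbors.

#### 2.4.2. Privacy

Put $\Psi_E(H)=\mathbb E\det(H+E)^2$. When $E=W$, all matrix arguments are symmetric. The following three lemmas control the output density.

**Lemma 2.** *Let $E\in\{G,W\}$ and $\sigma=\tau=1$. Suppose that, in dimension $d-2$, every function $\theta\mapsto\Psi_E(A+\theta D)$ has defect at most $\kappa\|D\|^2$. Then at every $p\neq0$, the density of $\hat p(H+\theta\Delta,g+\theta v)$ has defect at most $\|v\|^2+(2+\kappa)\|\Delta\|^2$.*

**Lemma 3.** *In every dimension, $\theta\mapsto\Psi_G(H+\theta\Delta)$ has defect at most $2\|\Delta\|^2$.*

**Lemma 4.** *In every dimension $d\ge1$, $\theta\mapsto\Psi_W(H+\theta\Delta)$ has defect at most $C\sqrt d\,\|\Delta\|^2$.*

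**Proof.** See Appendices B.2–B.4. □

**Theorem 1** (i.i.d. noise). *Let $E=G$. For all matrices $H,H'$ and vectors $g,g'$, the laws of $\hat p(H,g)$ and $\hat p(H',g')$ are $\frac32\nu$-close, where*

$$\nu^2=\frac{\|g-g'\|^2}{\tau^2}+\frac{4\|H-H'\|^2}{\sigma^2}.$$

**Theorem 2** (symmetric noise). *Let $E=U$. For all symmetric $H,H'$ and all $g,g'$, the same conclusion holds with*

$$\nu^2=\frac{\|g-g'\|^2}{\tau^2}+\frac{C\sqrt d\,\|H-H'\|^2}{\sigma^2}.$$

**Proof.** See Appendix C.1. □

**Remark 2.** The Hessian term of Theorem 1 is tight within a factor of $3$ in the closeness parameter. Take $H=aI$, $H'=aI+\Delta$ and $g=g'=ap$. As $a\to\infty$, the vector $a(\hat p-p)$ tends to $\tau Z-\sigma Gp$ under $H$, and to the same vector minus $\Delta p$ under $H'$. The separation of these limits is $\|\Delta p\|/\sqrt{\tau^2+\sigma^2\|p\|^2}$, whose supremum over $p$ is $\|\Delta\|/\sigma$.

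The converse to Theorem 2 uses only the length of the step.

**Lemma 5.** *Let $0<\varepsilon^2\le\delta\le1/100$ with $\varepsilon>0$, and let $A$ be symmetric and invertible with*

$$\operatorname{tr}A^{-2}=1-\delta,\qquad|\operatorname{tr}A^{-3}|\le\varepsilon^2\sqrt\delta/8,\qquad\operatorname{tr}A^{-4}\le\varepsilon^4/4.$$

*Put $H=A+\operatorname{tr}A^{-1}$. Then $\frac12\le\delta\|(H+W)^{-1}Z\|^2\le2$ with probability at least $1-C\varepsilon/\sqrt\delta$.*

**Proof.** See Appendix B.5. □

**Theorem 3** (lower bound). *Let $E=U$ and $0<\eta<1$. There are $C_\eta,d_\eta$ such that the following holds for $d\ge d_\eta$ and $\sigma,\tau>0$. There exist a diagonal $H$ with spectrum in $[\sigma\sqrt d/3,\,2\sigma\sqrt d]$ and a number $0<\theta\le C_\eta\sigma d^{-1/4}$ for which $\hat p(H,0)$ and $\hat p(H+\theta I,0)$ have total variation distance at least $1-\eta$.*

**Proof.** See Appendix C.2. □

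**Corollary 1.** *Suppose Assumption 1 holds.*

1. *With $E=G$, $\tau=5\Gamma\sqrt T/(\mu s)$ and $\sigma=8B\sqrt T/(\mu s)$, the full transcript of Algorithm 1 is $\mu$-GDP.*
2. *With $E=U$, the same holds for $\sigma=Cd^{1/4}B\sqrt T/(\mu s)$.*
3. *Let $E=U$, $d\ge C$, $\mu\le1$ and $\mu s\ge d^{3/4}$. If one step is $\mu$-GDP for all convex admissible losses, then $\sigma\ge c\,d^{1/4}B/(\mu s)$, whatever $\tau$ is.*

**Proof.** See Appendix C.3. □

**Remark 3.** Theorem 1 of [2] asserts $\mu$-GDP for $E=U$ and $\sigma=2B\sqrt T/(\mu s)$ with no rank condition, although the matrix mechanism it invokes concerns sums of rank-one terms. Some restriction is necessary. For fixed $\mu,T$ and $s\ge8\sqrt{dT}/\mu$, one record can change the law of the first update by total variation distance tending to $1$ as $d\to\infty$. Appendix C.3 verifies this with the line search of [2] included. In the example, the curvature is comparable to $\|\sigma U\|$. An accuracy analysis may exclude such inputs, but a privacy guarantee must cover them.

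#### 2.4.3. Accuracy

**Proposition 1.** *Let $E=G$, $H\succeq6\sigma\sqrt d\,I$ and $p=H^{-1}g$. With probability at least $1-2e^{-d/2}$,*

$$\|H(\hat p-p)\|\le4\sqrt{d(\tau^2+\sigma^2\|p\|^2)}.$$

**Proof.** We have $H(\hat p-p)=(I+\sigma GH^{-1})^{-1}(\tau Z-\sigma Gp)$, and the last factor has law $N(0,(\tau^2+\sigma^2\|p\|^2)I)$. By Gaussian concentration, each of the events $\|G\|>3\sqrt d$ and $\|N(0,I)\|>2\sqrt d$ has probability at most $e^{-d/2}$. Outside the first event, the inverse has norm at most $2$. □

## 3. Comparison with Existing Methods

Table 1 compares one $\mu$-GDP step for losses of unrestricted rank. The last column is the local sample size at which the noise norm, of order $\sigma\sqrt d$, falls below a curvature $\lambda$.

**Table 1.** Orders of magnitude, up to absolute constants.

| Release | $\sigma$, in units of $B/(\mu s)$ | $s$, in units of $B/(\mu\lambda)$ |
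|---|---|---|
| Noisy Hessian (Gaussian mechanism) | $d^{1/2}$ | $d$ |
| Step only, symmetric noise | $d^{1/4}$ | $d^{3/4}$ |
| Step only, i.i.d. noise | $1$ | $d^{1/2}$ |

The double-noise method of [7] also avoids the Frobenius norm. With eigenvalue floor $\lambda$, it adds to the direction a vector of length about $\sqrt dB\|\tilde g\|/(\mu s\lambda^2)$, where $\tilde g$ is the noisy gradient. If $H\succeq\lambda I$ and $\lambda\ge6\sigma\sqrt d$, the corresponding term from Proposition 1 is of order $\sqrt dB\|p\|/(\mu s\lambda)$. We always have $\|p\|\le\|g\|/\lambda$, and the two sides can differ by the condition number. Moreover, (1) requires no floor to be chosen. These comparisons concern the accuracy of a step; we do not claim new minimax rates for the excess risk.

## 4. Conclusions

We determined the order of the Hessian noise needed when only the Newton step is released. Symmetric noise costs a factor $d^{1/4}$ over the spectral-norm sensitivity, while i.i.d. noise costs a constant. Two problems remain open: the best constant in Theorem 1, and the correct calibration when the eigenvalues of the noisy Hessian are truncated.

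## Appendix A. Auxiliary Lemmas

In this appendix $d\ge1$, $H$ is symmetric with eigenvalues $h_j$, and $\Psi=\Psi_W$. Let $\xi,\xi_1,\xi_2$ be independent standard normal variables, and define

$$Q(z)=\det(H+z),\qquad P(x)=\mathbb E\,Q(x+i\xi)=e^{-\partial_x^2/2}Q(x).$$

The dynamics of zeros used next is classical [13]. The monotonicity of gaps has a counterpart for Dyson's model [14].

**Lemma A1.** *$P$ has real zeros $x_1\le\dots\le x_d$. When $H$ is replaced by $\lambda H$, each gap $\gamma_j=x_{j+1}-x_j$ is nondecreasing in $\lambda\ge0$.*

**Proof.** By continuity, assume that the $h_j$ are distinct and $\lambda>0$. While the zeros of $e^{-t\partial^2/2}Q$ are real and simple, they satisfy $\dot x_j=\sum_{k\ne j}(x_j-x_k)^{-1}$. Hence

$$\dot\gamma_j=\frac2{\gamma_j}-\sum_{k\ne j,j+1}\frac{\gamma_j}{(x_k-x_j)(x_k-x_{j+1})}.$$

For a smallest gap, the sum is less than $\frac2{\gamma_j}\sum_{n\ge1}\frac1{n(n+1)}=\frac2{\gamma_j}$. So the zeros never collide.

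The right-hand side is nondecreasing in every gap other than $\gamma_j$. By Kamke's comparison theorem [15], a smooth system with this property on a convex open set preserves the coordinatewise order of its initial values. The initial gaps increase with $\lambda$. □

Define

$$\Lambda(r)=\prod_j(x_j^2+r)=\sum_k\ell_kr^k,\qquad J_k=\mathbb E\big[(\xi_1-\xi_2)^kQ(i\xi_1)Q(i\xi_2)\big].$$

The next lemma is a form of the duality for characteristic polynomials [16]. We include a proof.

**Lemma A2.** *With $X=H+W$,*

$$\Psi(H)=\ell_0+2\ell_1+2\ell_2=\frac{J_4}{12},\qquad J_2=2(\ell_0+\ell_1),\qquad\mathbb E\big[\det X^2\operatorname{tr}X^{-2}\big]=\ell_1+4\ell_2+6\ell_3.$$

**Proof.** Let $u=\det((H+x)^2+r)=Q(a)Q(b)$, where $a,b=x\pm i\sqrt r$. Let $\mathcal A$ be the Gaussian generator, $\mathcal Au=\frac12\mathbb E\,\partial_\theta^2u(H+\theta W)|_{\theta=0}$. For symmetric $R,R'$,

$$\mathbb E[\operatorname{tr}(RW)\operatorname{tr}(R'W)]=2\operatorname{tr}RR',\qquad\mathbb E\operatorname{tr}(RWRW)=(\operatorname{tr}R)^2+\operatorname{tr}R^2.$$

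Applying these to $(H+a)^{-1}$ and $(H+b)^{-1}$ gives

$$\mathcal Au=(\mathcal D+2\partial_r)u,\qquad\mathcal D=-\tfrac12(\partial_a^2+\partial_b^2)=-\tfrac14\partial_x^2+r\partial_r^2+\tfrac12\partial_r.$$

These operators lower the degree of a polynomial, and $\mathcal A$ commutes with the others. Therefore $\mathbb Eu(H+W)=e^{\mathcal A}u=e^{\mathcal D+2\partial_r}u$.

Since $[\partial_r,\mathcal D]=\partial_r^2$, the function $v_t=(1+t\partial_r)^2e^{t\mathcal D}u$ solves $\dot v=(\mathcal D+2\partial_r)v$ with $v_0=u$. Also $e^{\mathcal D}u=P(a)P(b)$. At $x=0$ we obtain

$$\mathbb E\det(X^2+r)=(1+\partial_r)^2\Lambda(r).$$

The coefficients of $r^0$ and $r^1$ give the two expectations. Finally, $\mathbb E[e^{t\xi}Q(i\xi)]=e^{t^2/2}P(it)$, so $\sum_kJ_kt^k/k!=e^{t^2}\Lambda(t^2)$. This gives $J_2$ and $J_4$. □

Let $y(H)\ge0$ be the largest imaginary part of a zero of $zQ+Q'$. It is continuous in $H$. The nonreal zeros solve $z+\sum_j(h_j+z)^{-1}=0$. This equation has a real root between any two consecutive poles, so by counting degrees it has at most one root $z_0=x_0+iy$ with $y>0$.

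When that root exists, put

$$u_j(z)=(h_j+z)^{-1},\qquad u_j^0=u_j(z_0),\qquad\pi_j=|u_j^0|^2.$$

The imaginary part of the equation gives $\sum_j\pi_j=1$. It follows that $\operatorname{Re}(1-\sum_j(u_j^0)^2)=2y^2\sum_j\pi_j^2\ge2y^2/d$. Under the shift $H\mapsto H+x$, implicit differentiation gives $1+dz_0/dx=(1-\sum_j(u_j^0)^2)^{-1}$. Thus $|dy/dx|\le d/(2y^2)$ wherever $y>0$, and we recover an estimate of the type proved by Biane [17]:

$$|y(H+x)^3-y(H)^3|\le\tfrac32d\,|x|.\tag{A1}$$

**Lemma A3.** *There is an absolute constant $N_0\ge1$ such that, if $y=y(H)\ge Y:=(N_0d)^{1/4}$, then $0<J_4\le12y^2J_2$ and, for symmetric $\Delta$,*

$$\big|\partial_\theta^2\log\Psi(H+\theta\Delta)|_{\theta=0}\big|\le C(1+d/y^2)\|\Delta\|^2.$$

**Proof.** Let $w(z)=Q(z)e^{z^2/2}$. Then $J_k$ is the integral of $((z_1-z_2)/i)^k$ against two copies of $w(z)\,dz/(i\sqrt{2\pi})$ on the imaginary axis. We move the contour through $z_0$ and $\bar z_0$, with estimates uniform in $H$.

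*Step 1: normalization.* Write $z=x_0+y\omega$ and set

$$b_j=\frac{h_j+x_0}y,\quad n_j=\frac1{(1+b_j^2)^2},\quad N=\sum_jn_j,\quad a=\sum_jn_jb_j,\quad M=N+|a|.$$

Then $N=y^4\sum_j\pi_j^2\ge y^4/d\ge N_0$. Moreover,

$$\frac{d\log w}{d\omega}=\sum_j\frac{1+\omega^2}{(1+b_j^2)(b_j+\omega)},$$

because the difference of the two sides is affine in $\omega$ and vanishes at $\pm i$. In the upper half-plane we therefore have $w(z)=w(z_0)e^{\psi(\omega)}$, where

$$\psi=a\psi_*+\sum_jn_j\psi_{b_j},\qquad\psi_*(\omega)=\int_i^\omega(1+v^2)\,dv,\qquad\psi_b(\omega)=\int_i^\omega(1+v^2)\frac{1-bv}{b+v}\,dv.$$

*Step 2: the contour.* For $t>0$ let

$$\omega(t)=it+\zeta(t),\qquad\zeta(t)=\pm\frac{t(t^2-1)}{400(1+t^2)^2},$$

with the sign of $a$ (either sign if $a=0$). Note that $|\zeta|\le\min(t,|t-1|,\frac14)$. Since $\operatorname{Re}\psi_*=\zeta(1-t^2+\zeta^2/3)$,

$$a\operatorname{Re}\psi_*(\omega(t))\le-c|a|(t-1)^2\frac t{1+t^2}.$$

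On the imaginary axis, $\frac d{dt}\operatorname{Re}\psi_b(it)=t(1-t^2)\frac{1+b^2}{b^2+t^2}$. The last fraction is at least $\min(1,t^{-2})$, so $\operatorname{Re}\psi_b(it)\le-(t-1)^2/4$. On the horizontal segment from $it$ to $\omega(t)$,

$$|1+v^2|\le4|1-t^2|,\qquad\Big|\frac{1-bv}{b+v}\Big|\le|v|+\frac{|1+v^2|}{\operatorname{Im}v}\le\frac{6(1+t^2)}t.$$

This segment changes $\psi_b$ by at most $\frac{48}{400}(t-1)^2$. Hence $\operatorname{Re}\psi_b(\omega(t))\le-(t-1)^2/8$ for every real $b$.

We also need to insert factors $u_j$. We claim that on the contour

$$\frac{|b_j+i|}{|b_j+\omega|}\,\big|e^{n_j\psi_{b_j}(\omega)}\big|\le Ce^{-n_j(t-1)^2/8}.$$

If $|b_j|\ge1$ or $t\ge\frac12$, the first factor is bounded. Otherwise, $n_j\psi_{b_j}(\omega)-\log\frac{b_j+\omega}{b_j+i}$ is a cubic polynomial with bounded coefficients, so the left-hand side is bounded while $n_j(t-1)^2\le1$. This proves the claim.

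Consequently, for every set $S$ of at most two indices,

$$|w(z)|\prod_{j\in S}|u_j(z)|\le C|w(z_0)|\,\mathcal E(t)\prod_{j\in S}\sqrt{\pi_j},\qquad\mathcal E(t)=e^{-c(t-1)^2\left(N+\frac{Mt}{1+t^2}\right)}.\tag{A2}$$

For fixed $k\ge0$, the integral of $|t-1|^k\mathcal E(t)$ over $|t-1|\le\frac12$ is $O(M^{-(k+1)/2})$. Over the rest of $(0,\infty)$ it is $O(e^{-cN}/M)$. Thus

$$\int_0^\infty|t-1|^k\mathcal E(t)\,dt\le C_kM^{-1/2}N^{-k/2}.\tag{A3}$$

*Step 3: the main term.* On compact subsets of the upper half-plane, the derivatives of $\psi_b$ are bounded uniformly in $b$. For $|t-1|\le\frac12$, Taylor's formula gives

$$\psi(\omega(t))=-\beta(t-1)^2+O(M|t-1|^3),$$

where $|\beta|\le CM$ and, by Step 2, $\operatorname{Re}\beta\ge cM$. On this interval, $e^\psi$ and $e^{-\beta(t-1)^2}$ differ by at most $CM|t-1|^3e^{-cM(t-1)^2}$. Therefore

$$\int_0^\infty e^{\psi(\omega(t))}\omega'(t)\,dt=\omega'(1)\sqrt{\pi/\beta}+O(1/M).$$

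Let $m$ be the complex measure $w(z)\,dz/(i\sqrt{2\pi})$ on this arc, and let $m_*$ be the modulus of its total mass. For large $N_0$, we get $m_*\ge cy|w(z_0)|M^{-1/2}$.

The arc and its mirror image lie in a vertical strip, so by Cauchy's theorem they may replace the imaginary axis. The lower arc carries the conjugate measure. For $k=2,4$,

$$J_k=2\operatorname{Re}\iint\Big(\frac{z_1-\bar z_2}i\Big)^kdm\,d\bar m+2\operatorname{Re}\iint\Big(\frac{z_1-z_2}i\Big)^kdm\,dm.\tag{A4}$$

With $\varrho=|t_1-1|+|t_2-1|$, we have $(z_1-\bar z_2)/i=y(2+O(\varrho))$ and $|z_1-z_2|\le Cy\varrho$. By (A2) and (A3),

$$J_k=2(2y)^km_*^2\big(1+O(N^{-1/2})\big).$$

This proves the first assertion when $N_0$ is large.

*Step 4: derivatives.* Take $\|\Delta\|=1$ and work in an eigenbasis of $H$. Put $f_0=\sum_j\Delta_{jj}u_j^0$, so that $|\operatorname{Im}f_0|\le y\sum_j\pi_j=y$. Define

$$w_\theta(z)=e^{-\theta f_0}\det(H+\theta\Delta+z)\,e^{z^2/2}.$$

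At $\theta=0$,

$$\frac{\partial_\theta w_\theta}w=\sum_j\Delta_{jj}(u_j-u_j^0),$$

$$\frac{\partial_\theta^2w_\theta}w=\sum_{j\ne l}\Big[\Delta_{jj}\Delta_{ll}(u_j-u_j^0)(u_l-u_l^0)-\Delta_{jl}^2u_ju_l\Big]+\sum_j\Delta_{jj}^2u_j^0(u_j^0-2u_j).$$

No factor $u_j(z)$ is repeated in any term, so (A2) applies. We have $u_j-u_j^0=-(z-z_0)u_ju_j^0$ and $\sum_{j,l}\Delta_{jl}^2\sqrt{\pi_j\pi_l}\le\sum_j\pi_j\sum_l\Delta_{jl}^2\le1$. Hence

$$|\partial_\theta w_\theta|\le C|w(z_0)|\mathcal E(t)\,y|t-1|,\qquad|\partial_\theta^2w_\theta|\le C|w(z_0)|\mathcal E(t)\big(1+y^2(t-1)^2\big).$$

Let $F(\theta)=12e^{-2\theta\operatorname{Re}f_0}\Psi(H+\theta\Delta)$. It is given by (A4) with $k=4$, with $w_\theta$ in place of $w$, and with an extra factor $e^{2i\theta\operatorname{Im}f_0}$ in the second integral. Each derivative of that factor costs at most $2y$, but the second integrand already contains $\varrho^4$. So (A3) yields

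$$|F'(0)|\le Cy^4m_*^2\frac y{\sqrt N},\qquad|F''(0)|\le Cy^4m_*^2\Big(1+\frac{y^2}N\Big).$$

Since $F(0)\ge cy^4m_*^2$ and $y^2/N\le d/y^2$, the second assertion follows. □

**Lemma A4.** *For every symmetric $H$ and every $j<d$, we have $\gamma_j\ge1/\max\{Y,\,y(H+x_j)\}$.*

**Proof.** Suppose first that $y=y(H+x_j)\ge Y$. Apply Lemmas A2 and A3 to $H+x_j$, whose polynomial has zeros $x_k-x_j$. For this matrix $\ell_0=0$ and $\ell_1=J_2/2>0$, so

$$\gamma_j^{-2}\le\sum_{k\ne j}(x_k-x_j)^{-2}=\frac{\ell_2}{\ell_1}\le\frac{J_4}{12J_2}\le y^2.$$

Now suppose $y(H+x_j)<Y$, and consider the continuous function $\lambda\mapsto y(\lambda H+x_j(\lambda))$ on $[0,1]$. If it takes the value $Y$, the first case and Lemma A1 give $\gamma_j\ge1/Y$.

Otherwise its value at $\lambda=0$ is below $Y$, and by Lemma A1 it suffices to treat $H=0$. Then $P$ is the Hermite polynomial, $y(xI)^2=(d-x^2/4)_+$, and $v=e^{-x^2/4}P$ solves $v''+(d+\frac12-\frac{x^2}4)v=0$. If $\gamma_j<1/Y$, then (A1) and $d\le Y^4$ give $y(xI)\le2Y$ on $[x_j,x_{j+1}]$. The coefficient of $v$ is then at most $5Y^2$ on that interval. Sturm's comparison theorem gives $\gamma_j\ge\pi/(\sqrt5\,Y)>1/Y$, a contradiction. □

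## Appendix B. Proofs of the Lemmas in Section 2

### B.1. Proof of Lemma 1

Let $\chi$ be a test that is neither almost everywhere $0$ nor almost everywhere $1$, and put $a(\theta)=\int\chi\rho_\theta$. Both $a$ and $1-a$ have defect at most $\nu^2$, so $a$ is locally Lipschitz. At a point of differentiability, for all real $h$,

$$0\ge\log a(\theta+h)\ge\log a+ha'/a-\nu^2h^2/2.$$

Optimizing over $h$, and repeating the argument for $1-a$, gives $|a'|\le\nu m\sqrt{2\log(1/m)}$ with $m=\min(a,1-a)$.

Write $m=\Phi(-z)$ with $z\ge0$. Let $\lambda(z)=\varphi(z)/\Phi(-z)$ and $\mathcal I=\int_0^z\lambda$. The normal hazard rate $\lambda$ is convex [18], and $\lambda'(0)=\lambda(0)^2=2/\pi$. Hence $\lambda(z)^2\ge\frac2\pi(1+2\mathcal I)$, and

$$2\log(1/m)=2\log2+2\mathcal I\le(\pi\log2)\,\lambda(z)^2.$$

Thus $|(\Phi^{-1}\circ a)'|=|a'|/\varphi(z)\le\nu\sqrt{\pi\log2}\le\frac32\nu$. Integration over $[0,1]$ proves closeness.

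Convexity at the points $0,1,\alpha$ gives $\rho_1^\alpha\rho_0^{1-\alpha}\le e^{\alpha(\alpha-1)\nu^2/2}\rho_\alpha$. Integration over $p$ proves the Rényi bound. □

### B.2. Proof of Lemma 2

Let $X=H+\theta\Delta+E$, and let $\varphi_d$ be the standard normal density on $\mathbb R^d$. We change variables from $Z$ to $p$, and then use $|\det X|^{-1}=\int\varphi_d(Xq)\,dq$, a device familiar from [9]:

$$\rho_\theta(p)=\mathbb E\big[|\det X|\,\varphi_d(Xp-g-\theta v)\big]=\int\mathbb E\big[\det X^2\,\varphi_d(Xp-g-\theta v)\,\varphi_d(Xq)\big]dq.$$

It suffices to bound the defect of the last integrand for fixed $q$. The law of $E$ is invariant under orthogonal conjugation, so we may assume $p,q\in\operatorname{span}(e_1,e_2)$.

Condition on the first two columns $V$ of $X$, which determine $Xp$ and $Xq$. The expectation becomes an integral over $V$ in which only three factors depend on $\theta$:

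- The factor $\varphi_d(Xp-g-\theta v)$ has defect $\|v\|^2$.
- The Gaussian density of the free entries of $V$ has defect at most $\|\Delta e_1\|^2+\|\Delta e_2\|^2\le2\|\Delta\|^2$.
- For almost every $V$, the factor $\mathbb E[\det X^2\mid V]$ equals $c(V)\Psi_E(A(V)+\theta D(V))$ in dimension $d-2$, with $\|D(V)\|\le\|\Delta\|$.

For $E=W$, the last statement follows from the Schur complement of the leading $2\times2$ block, and $D$ is the trailing block of $\Delta$. For $E=G$, write $X=[V,X']$ and let the columns of $O$ be an orthonormal basis of $(\operatorname{range}V)^\perp$. Then $\det X^2=\det(V^{\mathsf T}V)\det(O^{\mathsf T}X')^2$, and the noise in $O^{\mathsf T}X'$ is again i.i.d. standard normal.

Adding the three defects proves the lemma. □

### B.3. Proof of Lemma 3

By the singular value decomposition, $\Psi_G(H)$ may be computed for a diagonal matrix with entries $a_j$. In the expansion $\det(H+G)=\sum_S\det G_{SS}\prod_{j\notin S}a_j$, distinct terms are orthogonal, and $\mathbb E\det G_{SS}^2=|S|!$. This gives the standard formula

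$$\Psi_G(H)=\int_0^\infty e^{-t}D_t\,dt,\qquad D_t=\det(t+H^{\mathsf T}H).$$

Let $R=(t+H^{\mathsf T}H)^{-1}$ and $V=R^{1/2}H^{\mathsf T}\Delta R^{1/2}$. Since $\|R^{1/2}H^{\mathsf T}\|\le1$, we have $\|V\|_F^2\le\operatorname{tr}(R\Delta^{\mathsf T}\Delta)$. With primes denoting derivatives along $H+\theta\Delta$,

$$(\log D_t)''=2\operatorname{tr}(R\Delta^{\mathsf T}\Delta)-\|V+V^{\mathsf T}\|_F^2\ge-2\|\Delta\|^2\operatorname{tr}R.$$

Under the probability density $e^{-t}D_t/\Psi_G$, the quantity $(\log\Psi_G)''$ is the mean of $(\log D_t)''$ plus the variance of $(\log D_t)'$. The mean of $\operatorname{tr}R$ is at most $1$, because

$$\int_0^\infty e^{-t}D_t\operatorname{tr}R\,dt=\int_0^\infty e^{-t}\,\partial_tD_t\,dt=\Psi_G-D_0\le\Psi_G.$$

Hence $(\log\Psi_G)''\ge-2\|\Delta\|^2$ at every $H$. □

### B.4. Proof of Lemma 4

Take $\|\Delta\|=1$ and use the notation of Appendix A. We show that $(\log\Psi)''\ge-C\sqrt d$ at every $H$. If $y(H)\ge Y$, this follows from Lemma A3.

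Suppose $y(H)<Y$. Let $X=H+W$ and $D(\theta)=\det(X+\theta\Delta)$. At $\theta=0$,

$$\Psi''=4\mathbb ED'^2-2\mathbb E(D'^2-DD''),\qquad\Psi'^2\le4\Psi\,\mathbb ED'^2.$$

Also $D'^2-DD''=D^2\operatorname{tr}(X^{-1}\Delta X^{-1}\Delta)\le D^2\operatorname{tr}X^{-2}$. By Lemma A2,

$$(\log\Psi)''\ge-2\,\frac{\ell_1+4\ell_2+6\ell_3}{\ell_0+2\ell_1+2\ell_2}.\tag{A5}$$

By (A1) and Lemma A4, the rescaled zeros $\tilde x_j=Yx_j$ satisfy

$$\tilde x_{j+1}-\tilde x_j\ge\big(1+\tfrac32|\tilde x_j|\big)^{-1/3}.$$

So at most one of them lies in $(-\frac14,\frac14)$, and at most $CR^{4/3}$ lie in $[-R,R]$ for $R\ge\frac14$. Let $x_{j_0}$ be a zero of least modulus. Summation over dyadic ranges gives

$$\Sigma:=\sum_{j\ne j_0}x_j^{-2}\le CY^2\le C\sqrt d.$$

Each term of $\ell_3$ omits three factors $x_j^2$, at least one of which has $j\ne j_0$. Hence $\ell_3\le\Sigma\ell_2$. The fraction in (A5) is therefore at most $2+3\Sigma$. □

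### B.5. Proof of Lemma 5

We follow a random characteristic of Dyson's Brownian motion, in the spirit of [19,20]. Here the characteristic is real and stays inside a spectral gap.

Let $W_t$ be the symmetric matrix Brownian motion with $W_1=W$. Until it becomes singular, define $X_t$ by

$$X_t=A+W_t+x_t,\qquad x_t=\int_0^tS_1,\qquad S_k=\operatorname{tr}X_t^{-k}.$$

In Itô's formula for $S_k$, the motion of $x_t$ cancels the terms that contain $S_1$. What remains is

$$dS_k=\Big[\frac k2\sum_{\substack{a+b=k+2\\a,b\ge2}}S_aS_b+\frac{k(k+1)}2S_{k+2}\Big]dt+dM_k,\qquad d\langle M_k\rangle=2k^2S_{2k+2}\,dt,$$

with local martingales $M_k$. Put

$$\beta_t=e^{-\int_0^tS_2},\qquad b_t=1-(1-\delta)t,\qquad V_2=\beta S_2,\quad V_3=\beta^3S_3,\quad V_4=\beta^4S_4.$$

Then $\dot\beta=-V_2$, and

$$\begin{aligned}dS_1&=S_3\,dt+dM_1,&dV_2&=3\beta S_4\,dt+\beta\,dM_2,\\dV_3&=6\beta^3S_5\,dt+\beta^3dM_3,\qquad&dV_4&=(2V_3^2\beta^{-2}+10\beta^4S_6)\,dt+\beta^4dM_4.\end{aligned}$$

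Let $\vartheta$ be the first time $t\le1$ at which one of the inequalities

$$|\beta_t-b_t|<\delta/10,\qquad|V_3|<\varepsilon^2\sqrt\delta/4,\qquad V_4<\varepsilon^4\tag{A6}$$

fails, with $\vartheta=1$ if none does. Up to time $\vartheta$, we have $0.9b_t\le\beta_t\le1.1b_t$ and $|S_k|\le S_4^{k/4}\le(\varepsilon/\beta_t)^k$ for $k\ge4$. In particular $X_t^{-1}$ stays bounded, so the process exists up to $\vartheta$.

Write $q=\varepsilon/\sqrt\delta\le1$. We use the Itô isometry, the inequality $\varepsilon^2\le\delta\le b_t$, and the bound $\int_0^tb^{-a}\le C_ab_t^{1-a}$ for $a>1$. They give

$$\begin{aligned}\mathbb E|V_2(t\wedge\vartheta)-(1-\delta)|&\le C(\varepsilon^4b_t^{-2}+\varepsilon^3b_t^{-3/2})\le C\varepsilon^3b_t^{-3/2},\\\mathbb E|S_1(t\wedge\vartheta)-S_1(0)|&\le C(\varepsilon^2\sqrt\delta\,b_t^{-2}+\varepsilon^2b_t^{-3/2})\le C\varepsilon^2b_t^{-3/2},\\\mathbb E|V_3(\vartheta)-V_3(0)|&\le C(\varepsilon^5\delta^{-1}+\varepsilon^4\delta^{-1/2})\le Cq^2\varepsilon^2\sqrt\delta.\end{aligned}$$

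Integrating the first two bounds over $t$ yields

$$\mathbb E|\beta_\vartheta-b_\vartheta|\le Cq^3\delta,\qquad\mathbb E|x_\vartheta-\vartheta S_1(0)|\le Cq^3\delta/\varepsilon.$$

Since $\int_0^1b^{-2}=1/\delta$, we have $2\int_0^\vartheta V_3^2\beta^{-2}\le\varepsilon^4/4$. Hence $V_4(\vartheta)\le\varepsilon^4/2+\mathcal R$, where

$$\mathbb E|\mathcal R|\le C(\varepsilon^6\delta^{-1}+\varepsilon^5\delta^{-1/2})\le Cq\varepsilon^4.$$

By Markov's inequality, with probability at least $1-Cq$ all of (A6) holds at time $\vartheta$, which forces $\vartheta=1$. After enlarging $C$, we may also require

$$|V_2(1)-(1-\delta)|\le0.01,\qquad|x_1-S_1(0)|\le0.009\,\delta/\varepsilon.$$

On this event, $\delta S_2(1)\in[0.89,1.13]$, and every eigenvalue of $X_1$ has modulus at least $0.9\delta/\varepsilon$. The eigenvalues of $X=H+W=X_1+S_1(0)-x_1$ are within one percent of those of $X_1$. So $\delta\operatorname{tr}X^{-2}\in[0.8,1.2]$ and $\delta^2\operatorname{tr}X^{-4}\le2q^4$.

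Given such an $X$, the variable $\delta\|X^{-1}Z\|^2$ has mean $\delta\operatorname{tr}X^{-2}$ and variance at most $4q^4$. Chebyshev's inequality finishes the proof. □

## Appendix C. Proofs of the Main Theorems

### C.1. Proofs of Theorems 1 and 2

Replacing $(H,g,\hat p)$ by $(H/\sigma,g/\tau,\sigma\hat p/\tau)$ reduces (1) to unit noise. Theorem 1 then follows from Lemmas 1–3, applied along the line through the two inputs.

For Theorem 2, write $U=W/\sqrt2+V$. Here $V$ is independent of $W$ and symmetric, with zero diagonal and independent $N(0,\frac12)$ entries above it. Given $V$, Lemmas 2 and 4 apply to $H+\sigma V$ with noise level $\sigma/\sqrt2$. The resulting defect bound does not depend on $V$, so it survives averaging over $V$. Lemma 1 completes the proof. □

### C.2. Proof of Theorem 3

By scaling, take $\sigma=\tau=1$. Let

$$k=\lfloor d/28\rfloor,\qquad r=\big((d-k)/k\big)^{1/3},\qquad a=\sqrt{k(1+r)}.$$

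Let $A_0$ be diagonal, with $k$ entries $-a$ and $d-k$ entries $ra$. Direct calculation gives

$$\operatorname{tr}A_0^{-1}=(r-1)a,\qquad\operatorname{tr}A_0^{-2}=1,\qquad\operatorname{tr}A_0^{-3}=0.$$

Since $r\to3$, the eigenvalues of $A_0+\operatorname{tr}A_0^{-1}$ are $(1+o(1))\sqrt{d/7}$ and $(5+o(1))\sqrt{d/7}$.

Fix a large number $L$, put $\delta=L/\sqrt d$, and take $d$ large in terms of $L$. Define

$$A(x)=(1-\delta)^{-1/2}A_0+x,\qquad H(x)=A(x)+\operatorname{tr}A(x)^{-1},\qquad F(x)=\operatorname{tr}A(x)^{-2}.$$

Then $F(0)=1-\delta$ and $F'(0)=0$. On $[0,a/2]$, the second derivative $F''=6\operatorname{tr}A(x)^{-4}$ lies between $c/d$ and $C/d$. Hence there is $0<x_*\le C\sqrt{\delta d}$ with $F(x_*)=1-\delta/5$, and

$$|\operatorname{tr}A(x_*)^{-3}|=\tfrac12|F'(x_*)|\le C\sqrt{\delta/d}.$$

Moreover, $H(x_*)=H(0)+\theta I$, where

$$0<\theta=\int_0^{x_*}(1-F)\le\delta x_*\le CL^{3/2}d^{-1/4}.$$

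Take $\varepsilon=C_1d^{-1/4}$ with a large absolute constant $C_1$. Lemma 5 applies to $A(0)$ with parameter $\delta$, and to $A(x_*)$ with parameter $\delta/5$. With noise $W$, and outside events of probability $C/\sqrt L$, we obtain $\delta\|\hat p\|^2\le2$ under $H(0)$ and $\delta\|\hat p\|^2\ge\frac52$ under $H(x_*)$. Choose $L=L(\eta)$ so that the two error probabilities of the test $\{\delta\|\hat p\|^2>2\}$ sum to at most $\eta/2$.

Finally, write $W=U+D$, where $D$ is an independent diagonal matrix with standard normal entries. By Markov's inequality, the sum of the errors conditional on $D$ is at most $\eta$ with probability at least $\frac12$. Also $\|D\|\le\log d$ with probability tending to $1$. Fix a $D$ with both properties, and take $H=H(0)+D$. For large $d$ its spectrum lies in $[\sqrt d/3,2\sqrt d]$. □

### C.3. Proofs of Corollary 1 and Remark 3

Given all earlier steps, neighboring datasets lead to the same conditional laws at every worker but one. At that worker, $\|g-g'\|\le2\Gamma/s$ and $\|H-H'\|\le2B/s$. In part 1, Theorem 1 gives the parameter

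$$\tfrac32\sqrt{\tfrac4{25}+\tfrac14}\;\frac\mu{\sqrt T}<\frac\mu{\sqrt T},$$

and composition proves the claim. Part 2 follows in the same way from Theorem 2.

For part 3, we may assume $\sigma\le B/(4\sqrt d)$, since otherwise $\mu s\ge d^{3/4}$ already gives the bound. Translate so that $w_0=0$. For $0\preceq A\preceq BI$, define

$$f_A(w)=\frac{\Gamma^2}B\sqrt{1+B\,w^{\mathsf T}Aw/\Gamma^2}.$$

This loss satisfies $\|\nabla f_A\|\le\Gamma$ and $0\preceq\nabla^2f_A\preceq A$. At the origin its gradient is $0$ and its Hessian is $A$.

Take $H$ and $\theta$ from Theorem 3 with $\eta=\frac14$. Then $\|H\|\le B/2$, and $n=\lceil2s\theta/B\rceil\le s$ for large $d$. Give one worker $s$ copies of $f_H$, and replace $n$ of them, one at a time, by $f_{H+s\theta/n}$. All these losses are admissible, and the local Hessian moves from $H$ to $H+\theta I$.

The first and last laws are $n\mu$-close and have total variation distance at least $\frac34>2\Phi(1)-1$. Thus $n\mu>2$. Since $\mu\le1$, this gives $2s\theta\mu/B>1$. The bound $\theta\le C\sigma d^{-1/4}$ now proves part 3.

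For Remark 3, use the same construction with an arbitrary $\eta$. The stated parameters give $\sigma\le B/(4\sqrt d)$, and $n=1$ for large $d$. The losses are strongly convex on bounded sets, which is as much as bounded gradients allow.

When $g=0$, the line search of [2] selects the largest $\alpha\le\alpha^*<1$ with

$$f^k(-\alpha\hat p)\le f^k(0)+\alpha(1-\beta)\,\hat p^{\mathsf T}\nabla^2f^k(0)\,\hat p,$$

where $\beta\le\frac12$. Because $\nabla^2f^k\preceq\nabla^2f^k(0)$, this inequality holds at $\alpha^*$. The first update is therefore $-\alpha^*\hat p$ on both datasets, and its two laws have total variation distance at least $1-\eta$. □
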